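# A short convergence proof for two iterative methods for a parabolic optimal control problem with constraints on the time derivative of the state

Claude

*Autonomous unpublished manuscript*

**Abstract**—Laitinen and Lapin [1] stated convergence theorems for a preconditioned Uzawa method and a block relaxation-Uzawa method, applied to a finite difference parabolic control problem. Their route goes through two abstract convergence theorems and spectral equivalence estimates for block matrices. We derive both results from one elementary energy inequality, which needs none of these tools. The difference scheme is assumed to satisfy the stability condition of [1], and the mesh problem to be feasible. With augmentation parameter $r$ and step $\rho$, the first method converges for $0<r<1$, $0<\rho<2(1-\sqrt r)$, and the second for $r>0$, $0<\rho\le 1$. Both ranges strictly contain those of [1]. Convergence holds from any initial guess and includes the Lagrange multipliers.

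**Index Terms**—parabolic optimal control, saddle point problem, Uzawa method, block relaxation, energy inequality.

## I. Problem formulation

The problem studied in [1] is posed in the cylinder $Q_T=\Omega\times(0,T]$, $\Omega=[0,1]^n$. Given $f,y_d\in L_2(Q_T)$ and constants $\alpha>0$, $\bar u>0$, $y_{\min}$, $y_{\max}$, one minimizes

$$\frac12\int_{Q_T}(y-y_d)^2\,dx\,dt+\frac\alpha2\int_{Q_T}u^2\,dx\,dt$$

over states $y$ and controls $u$ such that

$$\frac{\partial y}{\partial t}-\Delta y=f+u,\qquad |u|\le\bar u,\qquad y_{\min}\le\frac{\partial y}{\partial t}\le y_{\max}\quad\text{in }Q_T. \tag{1}$$

The state vanishes at $t=0$ and on the lateral boundary. The two theorems of [1] concern the mesh version of this problem, which we now recall.

## II. Finite difference approximation

Let $\tau=T/M$ be the time step. Let $A$ be the symmetric positive definite $N_x\times N_x$ matrix approximating $-\Delta$ with zero Dirichlet conditions, and let $\nu_{\max}(A)$ be its largest eigenvalue. A mesh function is a vector $y=(y_1,\dots,y_M)$ with $y_j\in\mathbb R^{N_x}$, and we always put $y_0=0$. From now on $f$ and $y_d$ are mesh functions. Inner products and norms are Euclidean, and $E$ is the identity matrix.

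For a weight $\delta\in[0,1]$ define

$$(Ly)_j=\frac{y_j-y_{j-1}}{\tau}+A\big(\delta y_j+(1-\delta)y_{j-1}\big),\qquad (Ry)_j=y_j-y_{j-1}.$$

As in [1], we assume throughout the stability condition

$$\tau(1-2\delta)\,\nu_{\max}(A)<2, \tag{2}$$

which is automatic for $\delta\ge1/2$.

Let $U$ and $P$ be the boxes of vectors with all components in $[-\bar u,\bar u]$ and in $[\tau y_{\min},\tau y_{\max}]$, respectively. The mesh problem is

$$\min_{(y,u)\in K_h}\Big\{\frac12\|y-y_d\|^2+\frac\alpha2\|u\|^2\Big\},\qquad K_h=\{(y,u):\ Ly=f+u,\ u\in U,\ Ry\in P\}. \tag{3}$$

We need two estimates for $L$ and $R$.

**Lemma 1.** *For every $y$, $\ \|Ry\|\le2\|y\|$ and $(Ly,y)\ge0$.*

*Proof.* The first bound is the triangle inequality. For the second, write

$$(Ly)_j=C(y_j-y_{j-1})+\tfrac12A(y_j+y_{j-1}),\qquad C=\tau^{-1}E+(\delta-\tfrac12)A.$$

By (2), $C$ is positive definite. For $G=C$ and for $G=A$ the Cauchy inequality gives $|\sum_j(Gy_{j-1},y_j)|\le\sum_j(Gy_j,y_j)$. So each of the two terms contributes a nonnegative amount to $(Ly,y)$. ∎

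## III. Saddle point problem

Let $\varphi$ and $\theta$ be the indicator functions of $U$ and $P$. Thus $\xi\in\partial\varphi(u)$ means that $u\in U$ and $(\xi,v-u)\le0$ for all $v\in U$. It follows at once that $\partial\varphi$ has a closed graph and is monotone: $(\xi-\xi',u-u')\ge0$ for $\xi\in\partial\varphi(u)$, $\xi'\in\partial\varphi(u')$. The same holds for $\partial\theta$.

With the additional unknown $p=Ry$, the optimality system of (3) is

$$\begin{gathered}
y+L^T\lambda+R^T\mu=y_d,\qquad \alpha u+\partial\varphi(u)\ni\lambda,\qquad \partial\theta(p)\ni\mu,\\
Ly-u=f,\qquad Ry=p.
\end{gathered} \tag{4}$$

This is system (8) of [1]. We write $w=(y,u,p)$ and $\eta=(\lambda,\mu)$, and denote the set of solutions $(w,\eta)$ by $X$. In [1] solvability is asserted when there is a strictly feasible point. Since all constraints are affine, feasibility is enough.

**Lemma 2.** *If $K_h\ne\emptyset$, there is $(w^*,\eta^*)\in X$ such that $(y^*,u^*)$ solves (3).*

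*Proof.* The triples $w$ with $Ly-u=f$, $Ry=p$, $u\in U$, $p\in P$ form a nonempty polyhedron. It is bounded because $R$ is invertible, so the objective has a minimizer $w^*$ on it.

We use the Kuhn–Tucker theorem for affine constraints [5, §28]. Suppose that a differentiable convex function attains its minimum subject to finitely many affine equalities and affine inequalities $g_i\le0$. Then minus its gradient at the minimizer is a linear combination of the gradients of the equalities, plus a nonnegative combination of the gradients of the active $g_i$.

Take for $\lambda^*$ and $\mu^*$ the coefficients of $Ly-u-f$ and $Ry-p$. The active box constraints contribute elements of $\partial\varphi(u^*)$ and $\partial\theta(p^*)$. This gives (4). ∎

## IV. Iterative methods

Put $S=L+\alpha^{-1/2}E$. This matrix is invertible by Lemma 1. For $r>0$ and $\rho>0$, both methods of [1] have the form

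$$\begin{aligned}
&y^{k+1}+L^T\lambda^k+R^T\mu^k=y_d+rR^T(z^k-Ry^{k+1}),\\
&\alpha u^{k+1}+\partial\varphi(u^{k+1})\ni\lambda^k,\\
&rp^{k+1}+\partial\theta(p^{k+1})\ni rRy^{k+1}+\mu^k,\\
&SS^T(\lambda^{k+1}-\lambda^k)=\rho\,(Ly^{k+1}-u^{k+1}-f),\\
&\mu^{k+1}-\mu^k=\rho r\,(Ry^{k+1}-p^{k+1}).
\end{aligned} \tag{5}$$

They differ only in the choice of $z^k$:

- $z^k=Ry^{k+1}$ gives the *preconditioned Uzawa method* [1, (11)], started from any $\eta^0$.
- $z^k=p^k$ gives the *block relaxation-Uzawa method* [1, (15)], started from any $(p^0,\eta^0)$.

Each step is uniquely defined. The first line is a linear system with matrix $E$ or $E+rR^TR$, and the two inclusions are solved by projections onto $U$ and $P$.

In [1] convergence is referred to two general criteria, due to Lapin [2] and to Kashtanov and Lapin [3]. These are accompanied by equivalence estimates for two $3\times3$ block matrices and for a Schur complement, stated without proof [1, Lemmas 4 and 5]. Related methods for explicit schemes appear in [4]. Our account of [2] and [3] follows [1], and that of [4] follows its abstract. No result of [1]–[4] is used below.

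We estimate the error of the multipliers directly, as in the classical analysis of augmented Lagrangian methods [6], [7]. The simplification comes from measuring the residual $Ry-p$ instead of the error in $p$. A single sum of squares then controls both the linear and the quadratic part of the change in energy, up to one cross term.

Fix any $(w^*,\eta^*)\in X$. **From here on, the letters $y,u,p,z,\lambda,\mu$ without superscripts denote the errors at step $k$:**

$$(y,u,p)=w^{k+1}-w^*,\qquad(\lambda,\mu)=\eta^k-\eta^*,\qquad z=z^k-p^*.$$

Put $q=Ry-p$ and

$$V_k=\frac1\rho\Big(\|S^T\lambda\|^2+\frac1r\|\mu\|^2\Big),\qquad N_k=\|y\|^2+\alpha\|u\|^2+r\|q\|^2.$$

**Lemma 3.** *For all $r,\rho>0$ and either choice of $z^k$,*

$$V_{k+1}+(2-\rho)N_k\le V_k+2r(Ry,z-p). \tag{6}$$

*Proof.* By (4) and the last two lines of (5), one step adds $\rho d$ to $\lambda$ and $\rho rq$ to $\mu$, where $SS^Td=Ly-u$. Expanding the squares gives

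$$V_{k+1}-V_k=2\big[(\lambda,Ly-u)+(\mu,q)\big]+\rho\big[\|S^Td\|^2+r\|q\|^2\big]. \tag{7}$$

Subtract (4) from the first three lines of (5) and use monotonicity:

$$L^T\lambda+R^T(\mu+rq)=-y+rR^T(z-p),\qquad(\lambda,u)\ge\alpha\|u\|^2,\qquad(\mu+rq,p)\ge0.$$

Hence the first bracket in (7) equals

$$\big(L^T\lambda+R^T(\mu+rq),y\big)-(\lambda,u)-(\mu+rq,p)-r\|q\|^2\ \le\ -N_k+r(Ry,z-p).$$

Since $(Ld,d)\ge0$, we have $\|L^Td\|^2+\alpha^{-1}\|d\|^2\le\|S^Td\|^2$. By the Cauchy inequality,

$$2\|S^Td\|^2=2(L^Td,y)-2(d,u)\le\|y\|^2+\alpha\|u\|^2+\|S^Td\|^2.$$

So the second bracket in (7) is at most $N_k$, and (6) follows. ∎

Discarding the term $(Ld,d)$ is the usual way to bound a preconditioner of the form $SS^T$; see Pearson, Stoll and Wathen [8]. The subsequence argument that ends the next proof is the standard one for Fejér monotone sequences, often associated with Opial [9].

**Theorem 1.** *Assume (2) and $K_h\neq\emptyset$. If $0<r<1$ and $0<\rho<2(1-\sqrt r)$, then for any initial guess the iterates $(w^k,\eta^k)$ of the preconditioned Uzawa method converge to a point of $X$.*

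*Proof.* Here $z=Ry$, so $z-p=q$. By Lemma 1,

$$2r(Ry,q)\le4r\|y\|\,\|q\|\le2\sqrt r\,\big(\|y\|^2+r\|q\|^2\big)\le2\sqrt r\,N_k.$$

Thus (6) gives

$$V_{k+1}+(2-2\sqrt r-\rho)N_k\le V_k. \tag{8}$$

Therefore $\eta^k$ is bounded and $\sum_kN_k<\infty$. The errors $y$, $u$ and $p=Ry-q$ tend to zero, so $w^k\to w^*$ and $z^k\to p^*=Ry^*$.

Let $\bar\eta$ be the limit of a subsequence of $\eta^k$. Pass to the limit along this subsequence in the first three lines of (5), using that the graphs of $\partial\varphi$ and $\partial\theta$ are closed. We obtain the first three relations of (4) for $(w^*,\bar\eta)$. The other two involve only $w^*$, so $(w^*,\bar\eta)\in X$. The fixed solution was arbitrary, so we may now take $\eta^*=\bar\eta$. Then $V_k$ is nonincreasing and tends to zero along the subsequence. Hence $V_k\to0$, and $\eta^k\to\bar\eta$. ∎

Theorem 1 of [1] assumes $0<r<1$ and $0<\rho<2(1-\sqrt r)(\sqrt{1+r}-r)^2$. For these $r$ we have $r<\sqrt{1+r}<1+r$, so the last factor lies in $(0,1)$. That theorem is therefore a special case of Theorem 1.

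For the second method the cross term in (6) telescopes. The identity that shows this is standard for the alternating direction method of multipliers (ADMM); see, for example, [10, (22)–(23)].

**Theorem 2.** *Assume (2) and $K_h\neq\emptyset$. If $r>0$ and $0<\rho\le1$, then for any initial guess the iterates $(w^k,\eta^k)$ of the block relaxation-Uzawa method converge to a point of $X$.*

*Proof.* Now $z=p^k-p^*$, while $p=p^{k+1}-p^*$. Put $W_k=V_k+r\|p^k-p^*\|^2$ and substitute

$$2(Ry,z-p)=\|z\|^2-\|p\|^2+\|q\|^2-\|Ry-z\|^2$$

into (6). Since $2-\rho\ge1$, we get

$$W_{k+1}+\|y\|^2+\alpha\|u\|^2+r\|Ry-z\|^2\le W_k. \tag{9}$$

Therefore $\eta^k$ is bounded and the errors $y$, $u$, $z$ tend to zero. So $w^k\to w^*$ and $z^k\to p^*$. The last paragraph of the proof of Theorem 1, with $W_k$ in place of $V_k$, completes the proof. ∎

This contains Theorem 2 of [1], where $0<\rho<1$.

**Remark 1.** The proofs give $w^k\to w^*$ for every $(w^*,\eta^*)\in X$. Hence all points of $X$ have the same component $w^*$. By Lemma 2, the limit of $(y^k,u^k)$ solves (3).

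**Remark 2.** We do not claim that the ranges of $\rho$ are optimal. For two-block ADMM with a quadratic first block, Tao [11] obtains the step range $(0,2)$ under solvability assumptions, by a longer argument. That scheme augments every equality constraint. In (5) the state equation is not augmented, so the result does not apply directly.
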